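\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\ser}{\mathbin{;}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\ceil}[1]{\lceil #1 \rceil}

\begin{document}

\title{Plans versus Users in Conditional Workflows\\ with Separation of Duty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A conditional workflow contains alternative branches, so different instances may execute different steps.
It is strongly satisfiable if each possible execution has a valid plan, that is, a suitable allocation of users to steps.
Crampton and Gutin test this property by computing one plan per execution, and show that $k$ steps give rise to at most $3^{k/3}$ executions.
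We study how far the number of plans can be reduced when executions may share a plan and each user is replaced by $\lambda$ equally authorized copies.
Our results are unconditional worst-case bounds for strongly satisfiable workflows whose constraints are pairwise separation-of-duty constraints.
For $\lambda = o(\log k/\log\log k)$, the number of plans needed is $c_\lambda^{(1+o(1))k}$, where $c_\lambda$ is the maximum of $(a/\lambda)^{1/a}$ over positive integers $a$.
Thus the base $3^{1/3}$ is optimal when no users are added, and the exponent initially decays like $1/\lambda$.
For larger $\lambda$ it decays faster: up to factors polylogarithmic in $k$, the logarithm of the number of plans is $k/\lambda^{3/2}$ whenever $\lambda = o(\sqrt{k}/\log^2 k)$.
For $\lambda \geqslant \sqrt{2k}$, one plan suffices.
\end{abstract}

\section{Introduction}\label{sec:intro}

An organization that automates a business process must decide who will carry out each step.
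Its choice is limited by an authorization policy and by separation-of-duty rules, which forbid one person from performing certain pairs of steps.
An allocation that respects both is called a valid plan, and finding one is the {\sc Workflow Satisfiability Problem} (WSP)~\cite{WaLi10}.
When the process has conditional branches, a plan that suits one branch may be useless for another.

Consider the handling of an insurance claim.
The claim is registered ($s_1$), and is then either assessed at a desk ($s_2$) or inspected on site ($s_3$).
Finally, a settlement is approved ($s_4$) and paid ($s_5$).
Suppose that different users are required for each of the pairs
\[
  \{s_1,s_2\},\quad \{s_2,s_4\},\quad \{s_4,s_5\},\quad \{s_5,s_3\},\quad \{s_3,s_1\}.
\]
These pairs form a cycle of length five, and each execution omits one step of the cycle.
So two users can handle either kind of claim, but no single allocation of two users handles both.
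The organization must keep two plans or employ more users.

Crampton and Gutin~\cite{CrGu13} gave a compositional model for such workflows.
They call a workflow \emph{strongly satisfiable} if every \emph{execution set} (a set of steps that can make up an instance) has a valid plan.
Their algorithm solves one instance of WSP for each execution set, and they prove that $k$ steps yield at most $3^{k/3}$ execution sets, which is tight when $3$ divides $k$.

This leaves open how many different plans are needed.
One plan can be valid for a great many execution sets, and it ought to be valid for still more if the organization has users to spare.
Let $P(k,\lambda)$ be the number of plans needed, in the worst case, to provide for all executions of a strongly satisfiable workflow with $k$ steps and pairwise separation-of-duty constraints, when $\lambda$ copies of each user are available.
The results of~\cite{CrGu13} give $P(k,1) \leqslant 3^{k/3}$.
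We prove the following.
\begin{itemize}
  \item If $\lambda = o(\log k/\log\log k)$, then $P(k,\lambda) = c_\lambda^{(1+o(1))k}$, where
  \[
    c_\lambda = \max_{a \in \{1,2,\dots\}} (a/\lambda)^{1/a}.
  \]
  In particular, $P(k,1) = 3^{k/3-o(k)}$, so sharing plans does not improve the base in the bound of Crampton and Gutin (Section~\ref{sec:few}).
  \item If $\lambda = o(\sqrt{k}/\log^2 k)$, then
  \[
    \Omega\Big(\frac{k}{\lambda^{3/2}\log^3(2\lambda)}\Big) \leqslant \log P(k,\lambda) \leqslant O\Big(\frac{k \log^{3/2} k}{\lambda^{3/2}}\Big).
  \]
  Since $\ln c_\lambda \sim 1/(e\lambda)$ as $\lambda$ grows, the first formula ceases to hold at a polylogarithmic value of $\lambda$ (Section~\ref{sec:many}).
  \item The number of plans then collapses. It is still $2^{\Omega(k^{1/4})}$ for some $\lambda$ of order $\sqrt{k}/\log^2 k$, and it is $1$ for $\lambda \geqslant \sqrt{2k}$ (Section~\ref{sec:many}).
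\end{itemize}
The upper bounds allow any nesting of branches and any authorization policy.
The lower bounds use no nesting and authorize every user for every step.
They need no complexity-theoretic assumption, but they limit the running time only of algorithms that list plans explicitly.

Section~\ref{sec:background} contains the definitions and the tools we use.
Theorem~\ref{thm:few-upper} is proved where it is stated, and the remaining proofs are in the appendix.
Section~\ref{sec:conclusion} discusses earlier work and open problems.

\section{Background}\label{sec:background}

We first recall the model of~\cite[Section 4]{CrGu13}, restricted to separation of duty.
We then define the quantity to be studied and collect some standard facts.
Throughout, $[n]$ denotes $\{1,\dots,n\}$ and $\lambda$ is a positive integer.

\subsection{Conditional Workflows}

\begin{Def}
A single step $s$ is a \emph{workflow}, and its only \emph{execution set} is $\{s\}$.
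Let $W_1$ and $W_2$ be workflows with no step in common.
\begin{itemize}
  \item The serial composition $W_1 \ser W_2$ and the parallel composition $W_1 \parallel W_2$ are workflows.
  Their execution sets are the sets $X_1 \cup X_2$, where $X_j$ is an execution set of $W_j$.
  \item The xor composition $W_1 \oplus W_2$ is a workflow.
  Its execution sets are those of $W_1$ together with those of $W_2$.
\end{itemize}
\end{Def}

We call an xor composition of single steps a \emph{gateway}.
A workflow is \emph{flat} if it is a serial composition of gateways.
Its execution sets are then obtained by choosing one step from each gateway.

\begin{Def}
A \emph{schema} consists of a workflow with step set $S$, a set of users $U$, an authorization relation $A \subseteq S \times U$, and a set of \emph{constraints} $(\ne,s,s')$, where $s$ and $s'$ are distinct steps lying in a common execution set.
A \emph{valid plan} for an execution set $X$ is a function $\varphi : X \to U$ such that $(s,\varphi(s)) \in A$ for all $s \in X$, and $\varphi(s) \ne \varphi(s')$ for every constraint $(\ne,s,s')$ with $s,s' \in X$.
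The schema is \emph{strongly satisfiable} if every execution set has a valid plan.
\end{Def}

We regard the constraints as the edges of a graph on $S$.
For a strongly satisfiable schema, we fix a valid plan $\varphi_X$ for each execution set $X$.
A schema is \emph{unrestricted} if $A = S \times U$.
In that case, strong satisfiability means that every execution set induces a $|U|$-colorable subgraph.

\subsection{Plan Covers}

We enlarge the workforce by replacing each user $u$ with distinct users $(u,1),\dots,(u,\lambda)$, all having the authorizations of $u$.

\begin{Def}
A \emph{$\lambda$-plan} is a function $\pi : S \to U \times [\lambda]$ such that $(s,u) \in A$ whenever $\pi(s) = (u,i)$.
It \emph{serves} an execution set $X$ if $\pi(s) \ne \pi(s')$ for every constraint $(\ne,s,s')$ with $s,s' \in X$.
A \emph{$\lambda$-cover} is a set of $\lambda$-plans that between them serve all execution sets.
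We write $P(k,\lambda)$ for the least $N$ such that every strongly satisfiable schema with at most $k$ steps has a $\lambda$-cover of size at most $N$.
\end{Def}

A $\lambda$-plan may violate constraints that are not contained in the execution set being served.
Our lower bounds must therefore deal with arbitrary functions on $S$.

Covers arise from a natural refinement of the algorithm in~\cite{CrGu13}.
Whenever a valid plan is found, we may extend it to all of $S$ and skip every execution set that the extension serves.
On a strongly satisfiable schema, this procedure ends with a $1$-cover.
Hence it solves at least $P(k,1)$ instances of WSP in the worst case, however well the plans and their extensions are chosen.

\begin{Rem}
Copies of users need not help if binding-of-duty constraints are allowed.
Take $b \geqslant 2$ gateways of three steps each, and require any two executed steps to have the same user.
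For each execution set $X$, introduce a user authorized for exactly the steps of $X$.
A plan serving $X$ must give all of $X$ to a copy of that user.
So the sets served by one plan are pairwise disjoint, and $3^{b-1}$ plans are needed for every $\lambda$.
This is why we consider only separation of duty.
\end{Rem}

\subsection{Probabilistic Tools}\label{sec:tools}

We use the following result of Bollob\'as~\cite{Bo88} (see also~\cite[Section 10.3]{AlSp16}).
For fixed $\varepsilon > 0$, with probability tending to $1$, every set of at least $k/\ln^2 k$ vertices of the random graph $G(k,1/2)$ contains an independent set of size at least $(2-\varepsilon)\log_2 k$.

Tur\'an's theorem implies that a graph with $m$ vertices and $m'$ edges has an independent set of size at least $m^2/(m+2m')$.
For a binomial variable $B$ with mean $\mu$, the Chernoff bounds give $\Pr[B \leqslant \mu/2] \leqslant e^{-\mu/8}$, and $\Pr[B \geqslant x] \leqslant 2^{-x}$ for $x \geqslant 6\mu$.

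Entropy $H$, mutual information $I$ and relative entropy $D$ are measured with natural logarithms.
For distributions $J$ and $Q$ on a finite set, and any real function $\gamma$ on that set, the Gibbs variational inequality states that
\begin{equation}\label{eq:gibbs}
  \E_J\, \gamma \leqslant D(J \| Q) + \ln \E_Q\, e^{\gamma}.
\end{equation}

\section{Covers with Few Copies of Each User}\label{sec:few}

In this section, we determine the exponential growth rate of $P(k,\lambda)$ for small $\lambda$.
The upper bound comes from merging $\lambda$ valid plans into one $\lambda$-plan.
The lower bound shows that, for random constraints, nothing substantially better is possible.

\subsection{Merging Plans}\label{sec:merging}

Define the \emph{width} of $R \subseteq S$ to be the least number of execution sets whose union contains $R$.
Suppose that $R \subseteq X_1 \cup \dots \cup X_\lambda$.
For $s \in R$, put $\pi(s) = (\varphi_{X_i}(s),i)$, where $i$ is the least index with $s \in X_i$, and give the other steps to arbitrary authorized users.
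Then $\pi$ violates no constraint within $R$, so it serves every execution set contained in $R$.

In a flat workflow with gateways of size $a \geqslant \lambda$, a set of width $\lambda$ can contain a fraction $(\lambda/a)^{k/a}$ of the execution sets.
This explains the definition of $c_\lambda$.
The function $a \mapsto (a/\lambda)^{1/a}$ increases up to $e\lambda$ and then decreases, so the maximizing integer is $\floor{e\lambda}$ or $\ceil{e\lambda}$ and lies between $2\lambda$ and $3\lambda$.
The first values are
\[
  c_1 = 3^{1/3} \approx 1.442,\qquad c_2 = (5/2)^{1/5} \approx 1.201,\qquad c_3 = (8/3)^{1/8} \approx 1.130.
\]

\subsection{An Upper Bound for Nested Workflows}

To show that nesting cannot make matters worse, we treat width as a budget.
Both parts of a serial or parallel composition may use the whole budget, whereas the branches of an xor composition must share it.
We allow fractional shares and round them at random.
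The shares are determined by the function
\[
  \tau(z) = \max_{a \in \{1,2,\dots\}} a e^{-a/z} \qquad (z > 0).
\]

\begin{Lem}\label{lem:superadditive}
For all $y,z > 0$, we have $\tau(y) + \tau(z) \leqslant \tau(y+z)$.
\end{Lem}

\begin{Thm}\label{thm:few-upper}
For all $k$ and $\lambda$, we have $P(k,\lambda) \leqslant \ceil{k\, c_\lambda^{k}}$.
\end{Thm}

\begin{proof}
Let $t > 0$ be a real number with fractional part $\theta$.
A \emph{$t$-sampler} for a workflow is a pair of random sets of steps $R^0,R^1$ with two properties.
First, $R^i$ always has width at most $\floor{t} + i$.
Second, $p^0(X) \leqslant p^1(X)$ for every execution set $X$, where $p^i(X) = \Pr[X \subseteq R^i]$.
The \emph{value} of the sampler at $X$ is
\[
  v(X) = (1-\theta)p^0(X) + \theta p^1(X).
\]
We claim that if $t \geqslant \tau(z)$, then every workflow with $k$ steps has a $t$-sampler whose value at every execution set is at least $e^{-k/z}$.
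The proof is by induction on the workflow.
A subscript $j \in \{1,2\}$ refers to the sub-workflow $W_j$, which has $k_j$ steps.

For a single step $s$, let $R^1 = \{s\}$.
Let $R^0 = \{s\}$ if $t \geqslant 1$, and $R^0 = \emptyset$ otherwise.
The value is $\min\{1,t\}$, which is at least $e^{-1/z}$.

For $W_1 \ser W_2$ or $W_1 \parallel W_2$, take independent $t$-samplers for the two parts and put $R^i = R^i_1 \cup R^i_2$.
Pairing execution sets of $W_1$ with execution sets of $W_2$ shows that $R^i$ has width at most $\floor{t}+i$.
At an execution set $X_1 \cup X_2$ we have $p^i = p^i_1 p^i_2$.
Hence $p^0 \leqslant p^1$, and
\[
  v - v_1v_2 = \theta(1-\theta)(p^1_1 - p^0_1)(p^1_2 - p^0_2) \geqslant 0.
\]
So $v \geqslant e^{-k_1/z}e^{-k_2/z} = e^{-k/z}$.

For $W_1 \oplus W_2$, put $z_j = zk_j/k$.
By Lemma~\ref{lem:superadditive}, we can write $t = t_1 + t_2$ with $t_j \geqslant \tau(z_j)$.
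Take a $t_j$-sampler for $W_j$ with values at least $e^{-k_j/z_j} = e^{-k/z}$, and let $\theta_j$ be the fractional part of $t_j$.
Independently of these samplers, choose random bits $\beta_1,\beta_2$ with means $\theta_1,\theta_2$, coupled as follows.
\begin{itemize}
  \item If $\theta_1 + \theta_2 < 1$, the bits are never both $1$, and we put $\beta = \beta_1 + \beta_2$.
  \item If $\theta_1 + \theta_2 \geqslant 1$, the bits are never both $0$, and we put $\beta = \beta_1 + \beta_2 - 1$.
\end{itemize}
Then $\beta$ is a bit with mean $\theta$, and $R = R_1^{\beta_1} \cup R_2^{\beta_2}$ has width at most
\[
  \floor{t_1} + \beta_1 + \floor{t_2} + \beta_2 = \floor{t} + \beta.
\]
Let $R^i$ be $R$ conditioned on $\beta = i$, taking $R^1 = R^0$ if $\theta = 0$.
In the first case $\beta = 0$ forces $\beta_j = 0$, and in the second case $\beta = 1$ forces $\beta_j = 1$.
So in both cases $p^0(X) \leqslant p^1(X)$ for each execution set $X$ of $W_j$.
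Moreover, $v(X) = \Pr[X \subseteq R] = v_j(X)$.
This proves the claim.

Now take $z = 1/\ln c_\lambda$.
As $c_\lambda^a \geqslant a/\lambda$ for all $a$, we have $\tau(z) \leqslant \lambda$.
The claim with $t = \lambda$ gives a random set of width at most $\lambda$ that contains each execution set with probability at least $c_\lambda^{-k}$.
Draw $\ceil{k c_\lambda^k}$ such sets independently.
The expected number of execution sets contained in none of them is at most $2^k e^{-k} < 1$.
So for some outcome there are no such execution sets, and Section~\ref{sec:merging} turns that outcome into a $\lambda$-cover.
\end{proof}

\subsection{A Matching Lower Bound}

Take a flat workflow with gateways of the maximizing size, and include each possible constraint with probability $1/2$.
Provide slightly more users than an execution set requires.
We show that the execution sets served by any one $\lambda$-plan then lie in a small number of sets, each having on average at most about $\lambda$ steps per gateway.
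An arbitrary $\lambda$-plan is therefore little better than a merged one.

\begin{Thm}\label{thm:few-lower}
If $\lambda = o(\log k/\log\log k)$, then $P(k,\lambda) \geqslant c_\lambda^{(1-o(1))k}$ as $k \to \infty$.
This bound is attained by unrestricted schemas with flat workflows.
\end{Thm}

\begin{Cor}
If $\lambda = o(\log k/\log\log k)$, then $\ln P(k,\lambda) = (1+o(1))\,k\ln c_\lambda$.
In particular, $P(k,1) = 3^{k/3 - o(k)}$ and $P(k,2) = (5/2)^{k/5 + o(k)}$.
\end{Cor}

\section{Covers with Many Copies of Each User}\label{sec:many}

The previous section suggests that $\ln P(k,\lambda)$ should be about $k/(e\lambda)$ for as long as more than one plan is needed.
We now show that this is false, and that the correct power of $\lambda$ is $3/2$.

\subsection{When One Plan Suffices}\label{sec:greedy}

Choose execution sets $X_1,X_2,\dots$ in turn, each containing as many steps as possible that are not in its predecessors.
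Let $d_i$ be the number of new steps in $X_i$.
Then $d_1 \geqslant d_2 \geqslant \cdots$ and $\sum_i d_i \leqslant k$.
By merging, $j$ copies of each user can perform $X_1 \cup \dots \cup X_j$ without any violation.
Each execution set contains at most $d_{j+1} \leqslant k/(j+1)$ of the remaining steps.
Balancing $j$ against $d_{j+1}$ gives the following result.

\begin{Pro}\label{pro:one-plan}
If $\lambda \geqslant \sqrt{2k}$, then $P(k,\lambda) = 1$.
\end{Pro}

\subsection{Approximating and Repairing Plans}

For smaller $\lambda$, we spend about half of the copies as above, which leaves $b = O(k/\lambda)$ steps in each execution set.
Specifying the users for all of these steps would give an exponent of order $k/\lambda$, up to a logarithmic factor.
Instead, we specify them for a sample of $m$ steps.

Ignoring logarithmic factors, the argument runs as follows.
The sample determines an allocation that violates about $b^2/m$ constraints in the execution set.
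Spreading the steps at random over the unused copies reduces this number to $b^2/(m\lambda)$.
We then repair the remaining violations one at a time.
The resulting plan is described by $m + b^2/(m\lambda)$ step-user pairs, and the best choice is $m = b/\sqrt{\lambda}$.

\begin{Thm}\label{thm:many-upper}
There is a constant $C$ such that, for all $k \geqslant 2$ and all $\lambda$,
\[
  \ln P(k,\lambda) \leqslant C k \Big(\frac{\ln k}{\lambda}\Big)^{3/2}.
\]
\end{Thm}

\subsection{A Nearly Matching Lower Bound}

For the lower bound, we take the constraint graph to be a union of many randomly placed complete bipartite graphs, each with about $\sqrt{\lambda}$ steps on either side.
Two users can perform any one of these, and their overlaps are sparse enough for every execution set to need few users.
A plan with about $\lambda$ users, however, must be chosen for all of them at once.
By the birthday paradox, it violates a constraint in at least half of them.
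An execution set has room for about $k/\lambda^{3/2}$ of the bipartite graphs, and each gives the plan another chance to fail.

\begin{Thm}\label{thm:many-lower}
There is a constant $C$ such that, whenever $k \geqslant C\lambda^2\ln^4(2\lambda)$,
\[
  \ln P(k,\lambda) \geqslant \frac{k}{C\lambda^{3/2}\ln^3(2\lambda)}.
\]
This bound is attained by unrestricted schemas with flat workflows and $O(\log^2(2\lambda))$ users.
\end{Thm}

\begin{Cor}
Fix $\alpha > 0$ and let $\lambda = \ceil{k^\alpha}$.
If $\alpha < 1/2$, then $\ln P(k,\lambda) = k^{1 - 3\alpha/2 + o(1)}$.
If $\alpha > 1/2$, then $P(k,\lambda) = 1$ for all large $k$.
\end{Cor}

\begin{Rem}
Theorem~\ref{thm:few-lower} shows that $\ln k$ cannot be replaced by $\ln(2\lambda)$ in Theorem~\ref{thm:many-upper}.
Conversely, Theorem~\ref{thm:many-upper} shows that the conclusion of Theorem~\ref{thm:few-lower} fails when $\lambda/\log^3 k \to \infty$.
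So the formula $\ln P(k,\lambda) \sim k \ln c_\lambda$ breaks down between $\lambda = \log k/\log\log k$ and $\lambda = \log^3 k$, in order of magnitude.
\end{Rem}

\section{Concluding Remarks}\label{sec:conclusion}

For pairwise separation of duty, computing a separate plan for each execution set is optimal in the worst case, up to a factor $2^{o(k)}$ in the number of plans.
Multiplying the workforce by a fixed integer $\lambda$ lowers the base from $3^{1/3}$ to exactly $c_\lambda$.
Larger workforces admit much smaller covers than this formula predicts, and we have determined their exponent up to polylogarithmic factors for $\lambda = o(\sqrt{k}/\log^2 k)$.

\subsection{Related Work}

The parameterized study of WSP began with Wang and Li~\cite{WaLi10}.
Crampton {\em et al.}~\cite{CrGuYe13} obtained faster algorithms, and Gutin and Wahlstr\"om~\cite{GuWa16} gave lower bounds on running time by reductions from Boolean satisfiability.
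These results concern workflows with a single execution set, for which one plan is always enough.

The closest work is that of Crampton and Gutin~\cite{CrGu13}, from which we take the model and the case $\lambda = 1$ of the upper bound.
Their count of execution sets agrees with the bound of Moon and Moser~\cite{MoMo65} on the number of maximal cliques in a graph.
Later algorithms for workflows with release points~\cite{CrGuWa17} and with costs~\cite{CrGuMa19} also eliminate xor branching by enumeration.
Basin {\em et al.}~\cite{BaBuKa14} study enforcement at run time, and Zavatteri and Vigan\`o~\cite{ZaVi18} distinguish having a solution for each scenario from having one solution for all scenarios.
A survey is given in~\cite{SaRa17}.
We know of no earlier bounds on the size of plan covers beyond those obtained by counting execution sets.

Preparing a finite list of solutions for an uncertain scenario is known in robust optimization as finite adaptability~\cite{BeCa10}.
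Plan covers also resemble families of perfect hash functions~\cite{FrKo84}, in which every pair of elements is constrained and every set of a given size must be served.

Several of our techniques come from elsewhere.
The coupling in Theorem~\ref{thm:few-upper} is a form of dependent rounding~\cite{Sr01}.
Theorem~\ref{thm:few-lower} combines the result of Bollob\'as with the encoding of independent sets due to Kleitman and Winston~\cite{KlWi82}.
The greedy argument of Section~\ref{sec:greedy} is of a kind used for online coloring of a known graph~\cite{BaFiLe06}.
The conditioning step in Theorem~\ref{thm:many-upper} is correlation rounding~\cite{BaRaSt11,RaTa12}, and Manurangsi and Raghavendra~\cite{MaRa17} showed that its error is inversely proportional to the sample size for satisfiable instances.
In our setting, the set of steps to be assigned is itself random and is unknown to the plan.
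The random construction of graphs with large chromatic number whose small subgraphs need few colors goes back to Erd\H{o}s~\cite{Er62}; Theorem~\ref{thm:many-lower} uses random complete bipartite graphs in place of random edges.

\subsection{Future Work}

Three questions remain.
The first is to close the polylogarithmic gap between Theorems~\ref{thm:many-upper} and~\ref{thm:many-lower}, and so locate the change of behavior precisely.
The second concerns the number of users, which grows with $k$ in Theorem~\ref{thm:few-lower}: we do not know whether some fixed number of users already forces $3^{k/3-o(k)}$ plans.
The third is to find the optimal base when the workforce of an unrestricted schema is multiplied by a factor that is not an integer.

\begin{thebibliography}{99}\small

\bibitem{AlSp16} N.~Alon and J.~H. Spencer. \emph{The Probabilistic Method}. Wiley, 4th edition, 2016.

\bibitem{BaRaSt11} B.~Barak, P.~Raghavendra, and D.~Steurer. Rounding semidefinite programming hierarchies via global correlation. In \emph{Proc. FOCS}, 2011.

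\bibitem{BaFiLe06} Y.~Bartal, A.~Fiat, and S.~Leonardi. Lower bounds for on-line graph problems with application to on-line circuit and optical routing. \emph{SIAM J. Comput.}, 36(2), 2006.

\bibitem{BaBuKa14} D.~Basin, S.~J. Burri, and G.~Karjoth. Obstruction-free authorization enforcement: Aligning security and business objectives. \emph{J. Comput. Secur.}, 22:661--698, 2014.

\bibitem{BeCa10} D.~Bertsimas and C.~Caramanis. Finite adaptability in multistage linear optimization. \emph{IEEE Trans. Automat. Control}, 55(12), 2010.

\bibitem{Bo88} B.~Bollob\'as. The chromatic number of random graphs. \emph{Combinatorica}, 8:49--55, 1988.

\bibitem{CrGu13} J.~Crampton and G.~Gutin. Constraint expressions and workflow satisfiability. In \emph{Proc. SACMAT}, 2013. arXiv:1301.3402.

\bibitem{CrGuMa19} J.~Crampton, G.~Gutin, and D.~Majumdar. Bounded and approximate strong satisfiability in workflows. In \emph{Proc. SACMAT}, 2019. arXiv:1904.07234.

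\bibitem{CrGuWa17} J.~Crampton, G.~Gutin, and R.~Watrigant. On the satisfiability of workflows with release points. In \emph{Proc. SACMAT}, 2017.

\bibitem{CrGuYe13} J.~Crampton, G.~Gutin, and A.~Yeo. On the parameterized complexity and kernelization of the workflow satisfiability problem. \emph{ACM Trans. Inf. Syst. Secur.}, 16(1):4, 2013.

\bibitem{SaRa17} D.~R. dos Santos and S.~Ranise. A survey on workflow satisfiability, resiliency, and related problems. arXiv:1706.07205, 2017.

\bibitem{Er62} P.~Erd\H{o}s. On circuits and subgraphs of chromatic graphs. \emph{Mathematika}, 9:170--175, 1962.

\bibitem{FrKo84} M.~L. Fredman and J.~Koml\'os. On the size of separating systems and families of perfect hash functions. \emph{SIAM J. Algebraic Discrete Methods}, 5:61--68, 1984.

\bibitem{GuWa16} G.~Gutin and M.~Wahlstr\"om. Tight lower bounds for the workflow satisfiability problem based on the strong exponential time hypothesis. \emph{Inf. Process. Lett.}, 116(3), 2016. arXiv:1508.06829.

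\bibitem{KlWi82} D.~J. Kleitman and K.~J. Winston. On the number of graphs without 4-cycles. \emph{Discrete Math.}, 41:167--172, 1982.

\bibitem{MaRa17} P.~Manurangsi and P.~Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In \emph{Proc. ICALP}, 2017.

\bibitem{MoMo65} J.~W. Moon and L.~Moser. On cliques in graphs. \emph{Israel J. Math.}, 3:23--28, 1965.

\bibitem{RaTa12} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{Proc. SODA}, 2012.

\bibitem{Sr01} A.~Srinivasan. Distributions on level-sets with applications to approximation algorithms. In \emph{Proc. FOCS}, 2001.

\bibitem{WaLi10} Q.~Wang and N.~Li. Satisfiability and resiliency in workflow authorization systems. \emph{ACM Trans. Inf. Syst. Secur.}, 13(4):40, 2010.

\bibitem{ZaVi18} M.~Zavatteri and L.~Vigan\`o. Constraint networks under conditional uncertainty. In \emph{Proc. ICAART}, 2018.

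\end{thebibliography}

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:superadditive}]
For $x > 0$, let $a(x)$ attain the maximum defining $\tau(x)$, and put $\xi(x) = a(x)/x$.
Comparing $a = a(x)$ with $a+1$ gives $\xi(x) \geqslant a\ln(1+1/a) \geqslant \ln 2$.
If $a \geqslant 2$, comparing it with $a-1$ gives $\xi(x) \leqslant a\ln(a/(a-1)) \leqslant 2\ln 2$.
Hence
\begin{equation}\label{eq:xi}
  \max\{1/x, \ln 2\} \leqslant \xi(x) \leqslant \max\{1/x, 2\ln 2\}.
\end{equation}
Put $f_1(\xi) = \xi e^{-\xi}$ and $f_2(\xi) = \xi^2e^{-\xi}$.
The function $\tau$ is continuous and piecewise smooth, with $\tau(x) = x f_1(\xi(x))$ and, away from its break points, $\tau'(x) = f_2(\xi(x))$.
Note that $f_1$ is concave on $[0,2]$ and decreasing on $[1,\infty)$, while $f_2$ is increasing on $[0,2]$ and decreasing on $[2,\infty)$.
Assume that $y \leqslant z$ and put $w = y+z$.

\emph{Case 1: $y \geqslant 1/2$.}
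By~\eqref{eq:xi}, both $\xi(y)$ and $\xi(z)$ are at most $2$.
Concavity gives
\[
  \tau(y) + \tau(z) = yf_1(\xi(y)) + zf_1(\xi(z)) \leqslant w f_1\Big(\frac{a(y)+a(z)}{w}\Big) \leqslant \tau(w).
\]

\emph{Case 2: $y < 1/2$, and $y \leqslant 2/5$ or $w \leqslant 5/4$.}
By~\eqref{eq:xi}, $\tau(y) = yf_1(1/y)$, so it suffices to show that $\tau' \geqslant f_1(1/y)$ on $[z,w]$.
On this interval, \eqref{eq:xi} gives $\xi_0 \leqslant \xi \leqslant 1/y$, where we take $\xi_0 = \ln 2$ if $y \leqslant 2/5$ and $\xi_0 = 4/5$ otherwise.
So $\tau' \geqslant \min\{f_2(\xi_0),f_2(1/y)\}$.
Clearly $f_2(1/y) \geqslant f_1(1/y)$.
Also $f_2(\xi_0) \geqslant f_1(1/y)$, because
\[
  f_2(\ln 2) > 0.24 > f_1(5/2) \quad\text{and}\quad f_2(4/5) > 0.28 > f_1(2).
\]

\emph{Case 3: $2/5 < y < 1/2$ and $w > 5/4$.}
Let $y \leqslant x \leqslant 1/2$.
Then $\tau'(x) = f_2(1/x) \geqslant f_2(5/2) > 1/2$.
Since $w - x > 3/4$, we have $\xi(w-x) \leqslant 2\ln 2$, and so $\tau'(w-x) \leqslant (\ln 2)^2 < 1/2$.
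Thus $\tau(x) + \tau(w-x)$ is increasing on $[y,1/2]$, and
\[
  \tau(y) + \tau(z) \leqslant \tau(1/2) + \tau(w - 1/2) \leqslant \tau(w)
\]
by Case 1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few-lower}]
Let $a$ attain the maximum defining $c_\lambda$, so that $2\lambda \leqslant a \leqslant 3\lambda$.
After decreasing $k$ by less than $a$, we may assume that $k = ab$ for an integer $b$.
Fix $\varepsilon > 0$ and put $\ell = 2\log_2 k$.
Choose $0 < \delta < 1/2$ such that $(1 - h_2(\delta))(1+\varepsilon) > 1$, where $h_2$ is the binary entropy function in bits.

For large $k$, there is a graph $G$ on $k$ vertices with the following properties.
\begin{enumerate}
  \item[(G1)] Every set of at least $k/\ln^2 k$ vertices contains an independent set of size at least $\ell/(1+\varepsilon)$.
  \item[(G2)] Every set of $m \geqslant (1+\varepsilon)\ell$ vertices spans at least $\delta\binom{m}{2}$ edges.
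\end{enumerate}
Indeed, $G(k,1/2)$ satisfies (G1) with probability $1 - o(1)$, by Section~\ref{sec:tools}.
It violates (G2) with probability at most
\[
  \sum_{m \geqslant (1+\varepsilon)\ell} k^m\, 2^{-(1-h_2(\delta))\binom{m}{2}}
  \leqslant \sum_{m \geqslant 1} \Big(\sqrt{2}\, k^{1 - (1-h_2(\delta))(1+\varepsilon)}\Big)^m = o(1).
\]

Partition the vertices into $b$ gateways of size $a$, forming a flat workflow with $a^b$ execution sets.
The constraints are the edges of $G$ that join different gateways.
In particular, every edge of $G$ within an execution set is a constraint.
Take an unrestricted schema with
\[
  n = \floor{(1+\varepsilon)b/\ell + k/\ln^2 k}
\]
users.
It is strongly satisfiable: given an execution set, use (G1) to remove independent sets until fewer than $k/\ln^2 k$ steps remain, and give each removed set and each remaining step its own user.
Since $a = o(\log k)$, we have $n \leqslant (1+\varepsilon+o(1))b/\ell$.

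Fix a $\lambda$-plan $\pi$ and an ordering of the steps.
Given an execution set $X$ served by $\pi$, we construct a set $F \subseteq X$, initially empty.
For each of the $\lambda n$ users in turn, let $Z$ be the set of steps that $\pi$ gives to that user, and repeat the following while $|Z| \geqslant (1+\varepsilon)\ell$.
Let $s$ be the first vertex of maximum degree in $G[Z]$.
\begin{itemize}
  \item If $s \notin X$, delete $s$ from $Z$.
  \item If $s \in X$, add $s$ to $F$, and delete $s$ and its neighbors from $Z$.
\end{itemize}
Let $Y$ be the union of $F$ and all the final sets $Z$.
As $\pi$ serves $X$, no deleted neighbor belongs to $X$, so $X \subseteq Y$.
An examined vertex lies in $X$ if and only if it lies in $F$.
So the procedure can be replayed from $F$ alone, and $F$ determines $Y$.

By (G2), each addition to $F$ deletes at least $\delta(|Z|-1) + 1 \geqslant \delta\ell$ vertices.
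Hence $|F| \leqslant k/(\delta\ell)$, and the number of possible sets $F$ is at most
\[
  (e\delta\ell)^{k/(\delta\ell)} = \exp\big(O(k\log\log k/\log k)\big) = e^{o(b)},
\]
where the last equality uses the hypothesis on $\lambda$.
Furthermore,
\[
  |Y| \leqslant k/(\delta\ell) + \lambda n(1+\varepsilon)\ell \leqslant \big((1+\varepsilon)^2 + o(1)\big)\lambda b.
\]
By the inequality of arithmetic and geometric means, $Y$ contains at most $(|Y|/b)^b$ execution sets.
So $\pi$ serves at most $\lambda^b e^{(2\varepsilon + o(1))b}$ execution sets, and
\[
  \ln P(k,\lambda) \geqslant b\big(\ln(a/\lambda) - 2\varepsilon - o(1)\big).
\]
The result follows, since $b\ln(a/\lambda) = k\ln c_\lambda$, $\ln(a/\lambda) \geqslant \ln 2$ and $\varepsilon$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:one-plan}]
Suppose that $S' \subseteq S$ meets every execution set in at most $d$ steps.
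Then $S'$ can be labeled with $d$ labels so that steps in a common execution set have different labels.
This follows by induction on the workflow.
In a serial or parallel composition the largest intersections with $S'$ add, and we use disjoint sets of labels for the two parts.
In an xor composition we reuse the labels.

Apply this to the steps outside $X_1 \cup \dots \cup X_j$, in the notation of Section~\ref{sec:greedy}.
Give a step with label $i$ to copy $j+i$ of any authorized user.
Together with the merged plan for $X_1 \cup \dots \cup X_j$, this is a $(j + d_{j+1})$-plan that serves every execution set.
So if no single $\lambda$-plan is a cover, then $d_{j+1} > \lambda - j$ for $0 \leqslant j \leqslant \lambda$.
Summing over $j$ gives $k > \lambda^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many-upper}]
There are fewer than $2^k$ execution sets, which deals with $\lambda \leqslant 2$.
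By Proposition~\ref{pro:one-plan}, we may therefore assume that $3 \leqslant \lambda < \sqrt{2k}$.
If a step has more than $k$ authorized users, we retain only $k$ of them.
This preserves strong satisfiability, as such steps can be assigned last.
Thus $|A| \leqslant k^2$, and we choose the plans $\varphi_X$ for the reduced relation.

Put $j = \floor{(\lambda-1)/2}$ and $b = \floor{k/(j+1)}$, so that $j \geqslant \lambda/4$ and $1 \leqslant b \leqslant 2k/\lambda$.
All our plans use copies $1,\dots,j$ for $X_1 \cup \dots \cup X_j$, as in Section~\ref{sec:greedy}.
The set $S'$ of remaining steps meets each execution set in at most $b$ steps, and it will use only the other copies.
So we need only consider constraints within $S'$.
Define
\[
  \Sigma = \big(A \cap (S' \times U)\big) \cup \{\bot\},\qquad h = \ln(k^2+1),\qquad m = \big\lceil b\sqrt{h/j}\,\big\rceil,
\]
and note that $\ln|\Sigma| \leqslant h$.
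We claim that, for any non-empty family $\mathcal{F}$ of execution sets, at least half of $\mathcal{F}$ can be served using at most $e^{4mh}$ $\lambda$-plans.
Applying the claim at most $k$ times yields a cover.
Hence
\[
  \ln P(k,\lambda) \leqslant \ln k + 4mh = O\big(\ln k + k(\ln k/\lambda)^{3/2}\big),
\]
and the first term may be dropped because $\lambda < \sqrt{2k}$.
It remains to prove the claim.

\emph{Sampling.}
For each execution set $X$, list the pairs $(s,\varphi_X(s))$ with $s \in X \cap S'$, and pad the list to length $b$ with $\bot$.
Choose $X$ uniformly from $\mathcal{F}$.
Given $X$, let $Y_1,Y_2,\dots$ be independent uniformly random entries of its list.
These variables are exchangeable, so
\[
  I(Y_{i+1};Y_{i+2} \mid Y_1,\dots,Y_i) = H(Y_{i+1} \mid Y_1,\dots,Y_i) - H(Y_{i+2} \mid Y_1,\dots,Y_{i+1}).
\]
The sum over $0 \leqslant i < m$ telescopes and is at most $h$.
Fix $i < m$ for which the term is at most $h/m$, and write $\mathbf{Y} = (Y_1,\dots,Y_i)$.
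For each possible value $y$ of $\mathbf{Y}$, let $J_y$ be the conditional distribution of $(Y_{i+1},Y_{i+2})$.
Let $M_y$ be the common marginal of $J_y$, and put $Q_y = M_y \times M_y$ and $D_y = D(J_y \| Q_y)$.
Then $\E D_{\mathbf{Y}} \leqslant h/m$.

\emph{Rounding.}
Fix $y$.
Say that $(s,u)$ and $(s',u')$ \emph{clash} if $u = u'$ and there is a constraint between $s$ and $s'$.
Let $\eta$ be the probability of a clash under $Q_y$.
A clash has probability zero under $J_y$, because every $\varphi_X$ is valid.
Applying~\eqref{eq:gibbs} to a function that tends to $-\infty$ on clashes and is zero elsewhere gives $D_y \geqslant -\ln(1-\eta) \geqslant \eta$.

Choose a random function $\psi : S' \to U$, independently for each step, by setting $\psi(s) = u$ with probability proportional to $M_y(s,u)$.
If $M_y(s,u) = 0$ for all $u$, let $\psi(s)$ be any authorized user.
Define $\gamma : \Sigma^2 \to [0,1]$ by
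\[
  \gamma\big((s,u),(s',u')\big) = \Pr[\psi(s) = \psi(s')]
\]
if there is a constraint between $s$ and $s'$, and by $\gamma = 0$ in all other cases.
Summing over ordered pairs $(s,s')$ joined by a constraint, we obtain
\[
  \E_{Q_y}\gamma = \sum_{(s,s')}\sum_{u \in U} M_y(s,u)M_y(s',u) = \eta.
\]
Since $e^\gamma \leqslant 1 + (e-1)\gamma$, inequality~\eqref{eq:gibbs} now gives
\[
  \E_{J_y}\gamma \leqslant D_y + (e-1)\eta \leqslant eD_y.
\]

Draw $X$ from its distribution given $\mathbf{Y} = y$, and draw $\psi$ independently.
Given $X$ and $y$, the positions of $Y_{i+1}$ and $Y_{i+2}$ in the list are uniform among the $b^2$ possibilities.
So the expected number of constraints within $X \cap S'$ violated by $\psi$ is $(b^2/2)\,\E_{J_y}\gamma$.
Now give each $s \in S'$ to a copy of $\psi(s)$ chosen uniformly and independently from $j+1,\dots,2j$.
This divides the expected number of violations by $j$.
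Fixing the best outcome of $\psi$ and of these choices, we obtain a $\lambda$-plan $\pi_y$ that violates at most $eb^2D_y/(2j)$ constraints within $X$, in expectation given $\mathbf{Y} = y$.

\emph{Repairing.}
Averaging over $y$, the expected number of constraints within $X$ violated by $\pi_{\mathbf{Y}}$ is at most
\[
  \frac{eb^2h}{2jm} \leqslant \frac{3m}{2}.
\]
By Markov's inequality, for at least half of the sets $X \in \mathcal{F}$ there is a $y$ such that $\pi_y$ violates at most $3m$ constraints within $X$.
For such $X$ and $y$, choose one step $s$ from each of these constraints and reassign it to $(\varphi_X(s),\lambda)$.
Copy $\lambda$ is otherwise unused and $\varphi_X$ is valid, so the new plan serves $X$.
It is determined by $y$ and a word of length $3m$ over $\Sigma$.
Hence at most $|\Sigma|^{4m} \leqslant e^{4mh}$ plans arise, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many-lower}]
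Let $g$ be a sufficiently large multiple of $16$.
We first construct a schema whose workflow is flat, with $g^2$ gateways of $g^2$ steps each.
Put
\[
  \kappa = g^4,\qquad r = g^2/128,\qquad q = \ceil{5\kappa\ln\kappa}.
\]
Choose $q$ lists of $2g$ steps each, all entries being independent and uniform among the $\kappa$ steps.
An entry is \emph{leading} if no earlier entry of the same list lies in the same gateway.
For each list, place a constraint between every leading entry in its first half and every leading entry in its second half.

Let $\pi : S \to [r]$ be a function and let $O$ be a set of gateways.
A list \emph{catches} $(\pi,O)$ if it has two leading entries, one in each half, that lie outside the gateways in $O$ and have the same value under $\pi$.
We show that the following hold with probability tending to $1$ as $g \to \infty$, for an absolute constant $C_0$.
\begin{enumerate}
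  \item[(L1)] Whenever $|O| \leqslant g^2/4$, every pair $(\pi,O)$ is caught by at least half of the lists.
  \item[(L2)] Every set of at most $g^2$ steps can be properly colored with at most $C_0\ln^2 g$ colors.
\end{enumerate}

\emph{Proof of (L1).}
Fix $(\pi,O)$ with $|O| \leqslant g^2/4$.
At least $3\kappa/4$ steps lie outside $O$.
Divide them into \emph{cells} of exactly $32g^2$ steps on which $\pi$ is constant, discarding fewer than $32g^2$ steps for each value of $\pi$.
At most $32g^2r = \kappa/4$ steps are discarded, so the cells contain at least $\kappa/2$ steps.

Reveal the entries of one list in order.
Call an entry of the first half \emph{new} if it is leading and lies in a cell containing no earlier entry.
The earlier entries rule out at most $g(32g^2 + g^2) \leqslant \kappa/4$ steps, so each entry is new with conditional probability at least $1/4$.
By the Chernoff bound, there are at least $g/8$ new entries, except with probability at most $e^{-g/32}$.

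In that event, the cells of the new entries contain at least $4g^3$ steps.
At any time, at most $2g^3$ steps share a gateway with an entry already revealed.
So each entry of the second half is leading and lies in one of these cells with conditional probability at least $2g^3/\kappa = 2/g$.
If this ever happens, the list catches $(\pi,O)$.
The list therefore fails to do so with probability at most $e^{-g/32} + e^{-2} < 1/7$.

More than half of the lists fail with probability at most $2^q7^{-q/2} \leqslant e^{-q/4} \leqslant \kappa^{-5\kappa/4}$.
There are at most $r^\kappa 2^{g^2} \leqslant \kappa^\kappa$ pairs $(\pi,O)$, and (L1) follows.

\emph{Proof of (L2).}
Fix a set $T$ of $m$ steps, where $1 \leqslant m \leqslant g^2$, and let $N_i$ be the number of entries of list $i$ that lie in $T$.
Then $N_i$ is binomial with mean $\mu = 2gm/\kappa \leqslant 2/g$, and $\Pr[N_i \geqslant x] \leqslant \mu^x/x!$ for each positive integer $x$.
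Call list $i$ \emph{heavy} if $N_i \geqslant 10$, and let $N$ be the sum of $N_i$ over the heavy lists.
For large $g$,
\[
  \E\, g^{N/2} \leqslant \Big(1 + \sum_{x \geqslant 10}\frac{(2/\sqrt{g})^x}{x!}\Big)^q \leqslant (1 + g^{-5})^q \leqslant e.
\]
Hence $\Pr[N \geqslant 10m] \leqslant eg^{-5m}$.
Also, $\Pr[N_i \geqslant 2] \leqslant \mu^2/2 \leqslant 2m/\kappa$, so the expected number of lists with $N_i \geqslant 2$ is at most $12m\ln\kappa$.
By the Chernoff bound, there are at least $72m\ln\kappa$ such lists with probability at most $g^{-5m}$.
There are at most $g^{4m}$ sets of size $m$.
So, with probability $1 - O(1/g)$, every such $T$ has $N < 10m$ and has fewer than $72m\ln\kappa$ lists with $N_i \geqslant 2$.

Assume this, and consider any such $T$.
At least half of its steps occur in at most $20$ heavy lists.
For each heavy list, independently choose one half at random, and delete the leading entries of that half from $T$.
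A step occurs at most once as a leading entry of any list, so each of the steps just mentioned survives with probability at least $2^{-20}$.
Hence some subset of $T$ of size at least $2^{-21}m$ contains no constraint arising from a heavy list.
Every other list contributes at most $4 \cdot 5 = 20$ constraints within $T$, and none unless $N_i \geqslant 2$.
The subset therefore spans $O(m\ln g)$ constraints.
By Tur\'an's theorem, $T$ has an independent set of size $\Omega(m/\ln g)$.
Removing such sets repeatedly exhausts any set of at most $g^2$ steps in $O(\ln^2 g)$ rounds, which proves (L2).

\emph{A hard distribution.}
Fix lists satisfying (L1) and (L2).
By (L2), the unrestricted schema with $n = \ceil{C_0\ln^2 g}$ users is strongly satisfiable.
Choose $g/8$ of the lists, independently and uniformly, and concatenate them.
Form an execution set $X$ by selecting from each gateway the first of its steps to occur, or a fixed step if none occurs.

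Fix $\pi : S \to [r]$.
Just before any one of these lists is chosen, the set $O$ of gateways that have occurred has size at most $2g \cdot g/8 = g^2/4$.
By (L1), the next list catches $(\pi,O)$ with conditional probability at least $1/2$.
If it does, the two entries concerned both belong to $X$, and $\pi$ violates the constraint between them.
So $\pi$ serves $X$ with probability at most $2^{-g/8}$.

\emph{Choosing the parameters.}
Let $g$ be the least multiple of $16$ that is at least $K\sqrt{\lambda}\ln(2\lambda)$.
If the absolute constant $K$ is large enough, then for every $\lambda$ the construction applies and $\lambda n \leqslant r$.
Every $\lambda$-plan can then be viewed as a function into $[r]$.
For large enough $C$, the hypothesis of the theorem gives $k \geqslant g^4$.

Take the serial composition of $\floor{k/g^4}$ disjoint replicas of the workflow, with the same $n$ users and with no constraints between replicas.
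This schema is flat, unrestricted and strongly satisfiable.
Draw an execution set of each replica independently, as above.
Any $\lambda$-plan serves their union with probability at most $2^{-(g/8)\floor{k/g^4}}$, and a cover serves it with probability $1$.
Therefore
\[
  \log_2 P(k,\lambda) \geqslant \frac{g}{8}\Big\lfloor \frac{k}{g^4} \Big\rfloor \geqslant \frac{k}{16g^3} = \Omega\Big(\frac{k}{\lambda^{3/2}\ln^3(2\lambda)}\Big). \qedhere
\]
\end{proof}

\end{document}
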